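# The Price of Undo: A Tight Compress–Undo Trade-off for Symmetric Linear Sketches

Claude

*Autonomous unpublished manuscript*

***Abstract*—The Geometric Sketch (GS) grows one counter at a time. It can compress old counters or keep them in order to undo expansions, but cannot do both with the same counters. We show that this conflict is inherent in sketch rows with linear updates and linear estimates.**

**Suppose that such a row grows steadily to $M$ counters and must always be able to undo its growth exactly, down to an $\alpha$ fraction of its peak size. For symmetric rows, in which any two keys affect each other equally, the least possible accumulated collision noise is $\kappa(\alpha)\ln M+O_\alpha(1)$, where**

$$\kappa(\alpha)=\inf_{B>1}\frac{(B-1)(B-\alpha)}{B\ln^2B}.$$

**This constant rises from 1 without undo to about 1.5441 with full undo. With full undo, the best constant of GS is 1.8034, while a non-uniform hash with five children per counter attains 1.5442. Without symmetry, we prove that the constant exceeds 1 for every $\alpha<1$, and that for full undo it lies between 1.2669 and 1.5232.**

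***Index Terms*—Sketches, Lower Bounds, Dynamic Memory**

## I. Introduction

Frequency sketches are used in network monitoring, caching and databases, where they often share memory with other tasks. A sketch that borrows spare memory can reduce its error, provided that it can return the memory on request.

The Geometric Sketch (GS) [1] supports such loans with a strong guarantee. After *UndoExpand*, it is in the state it would have reached had it never received the extra counters. GS also offers *Compress*, which frees old counters without changing any estimate, but makes the corresponding expansions permanent. Its authors point out the resulting trade-off between flexibility and accuracy, and they choose the branching factor experimentally. This leaves open whether another design could avoid the trade-off and, if not, how much accuracy the option to undo must cost.

We study these questions for one row of a sketch. Under steady growth, the expected error of a GS row is proportional to the logarithm of its size. The guarantee of GS for the minimum over rows has the same form. The quantity to be determined is the coefficient of that logarithm.

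Our main result determines the best coefficient among all symmetric linear rows, for every amount of required undo. The lower bound assumes no tree, buckets or sparsity, and allows counters with arbitrary real coefficients. Even so, the answer is an optimization over a branching factor. For full undo the optimum is at $B\approx4.92$.

We also give the *Spiral Geometric Sketch* (SGS), which keeps the pointer-free array and one-sided error of GS. With $B=5$ and full undo, its coefficient is 14% below the best coefficient of GS and within 0.01% of the symmetric lower bound.

Finally, we consider linear rows without symmetry. They can do slightly better, but undo still costs them a constant factor. We do not determine their exact coefficient. Our lower bounds do not cover nonlinear estimates, such as the minimum over several rows.

## II. Related Work

### A. Sketches of Fixed Size

A row of Count-Min Sketch [2] or Count Sketch [3] with $m$ counters has collision probability $1/m$. The Welch bound [4], in the form $(\operatorname{tr}A)^2\le\operatorname{rank}(A)\|A\|_F^2$, shows that no linear row has asymptotically less noise. Applied separately at each size, it gives the coefficient 1, whether or not undo is required. Our bounds improve on it by relating different sizes to one another.

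### B. Resizable Sketches

Dynamic Count-Min Sketch [5] appends whole sketches and cannot shrink. GS [1] adds fine granularity, compression and exact undo. Sublime [6] expands and contracts with the stream. Its authors prove an asymptotic lower bound, in bits, for streams of unknown length, which does not address undo or leading constants. ReSketch [7] resizes by keeping a quantile summary in each bucket, so it lies outside the linear model. We know of no earlier lower bound for the trade-off between compression and undo.

### C. Dynamic Hashing

GS splits its counters in the order used by linear hashing [8]. Martin's spiral storage [9], analyzed by Larson [10], uses logarithmically decreasing bucket sizes instead. The same partition appears in the work of de Bruijn and Erdős [11]. SGS borrows this layout and the calculation of its collision probability. What is new is the accounting for undo and the proof that no symmetric linear row does appreciably better.

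## III. Preliminaries

### A. Geometric Sketch

Each of the $D$ rows of GS is a forest of $B$-ary trees of counters. A key chooses a uniformly random downward path. An update increments the lowest allocated counter on that path. A query sums the path and takes the minimum over the rows.

*Expand* allocates children in breadth-first order. *UndoExpand* adds the newest child to its parent and frees the child. *Compress* adds the oldest parent to each of its children and frees the parent.

Suppose that one counter is added every $u$ increments and that $D=\lceil\ln(1/\delta)\rceil$. Theorem 3 of [1] bounds the error after $N$ increments, with probability $1-\delta$, by

$$eDu\cdot\frac{B+1}{\ln B}\ln N.\tag{1}$$

### B. Linear Rows

There are $n$ keys. A row has a *size* $m\in\{1,\dots,M\}$, where $M\le n$, and holds at most $m$ real counters between operations. Hash seeds and the history of sizes are not charged. The size starts at 1. *Expand* raises it by one and *Undo* lowers it by one.

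An update is *booked* at the size at which it arrives. Undo from size $m$ rebooks at size $m-1$ all updates booked at size $m$, as though the expansion had not happened. Let $f_j\in\mathbb R^n$ be the sum of the updates currently booked at size $j$.

A row is **linear** if two conditions hold:

- For each fixed history of sizes, its counters are linear functions of the updates.
- Its vector of estimates is $\sum_jG_jf_j$, for fixed real $n\times n$ matrices $G_1,\dots,G_M$ with unit diagonal.

Thus $G_m(x,y)$ is the effect on the estimate of $x$ of incrementing $y$ at size $m$. The row is **symmetric** if every $G_m$ is symmetric. It is **$\alpha$-reversible**, for $0\le\alpha\le1$, if Undo is available down to size

$$k(P)=\max\{1,\lfloor\alpha P\rfloor\},$$

where $P$ is the largest size reached so far. Full undo is $\alpha=0$, and no undo is $\alpha=1$.

The matrices of Count-Min Sketch and Count Sketch are symmetric. So are those of GS whenever no counter has an incomplete set of children. For randomized rows, our lower bounds hold for every choice of the seed.

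### C. Noise

The *noise* at size $m$ and the *accumulated noise* are

$$c_m=\frac1{n^2}\sum_{x\ne y}G_m(x,y)^2,\qquad C(M)=\sum_{m=1}^Mc_m.$$

These measure estimation error directly. Let $u$ updates arrive at each size, with all updated keys and the queried key independent and uniform.

- If the updates are unit increments and all matrix entries lie in $[0,1]$, the expected overestimate is at least $uC(M)$. Equality holds for 0/1 matrices, such as those of GS.
- If the update values are independent random signs, the mean squared error of any linear row is exactly $uC(M)$.

## IV. Spiral Geometric Sketch (SGS)

### A. Overview

While GS fills a layer, its leaves have two probabilities that differ by a factor of $B$. SGS spreads the leaf probabilities smoothly over the same range, which lowers the accumulated noise. It then pays to use a larger $B$, so that fewer counters are parents kept only for undo.

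### B. Counters and Hash Function

Fix an integer $B\ge2$ and $\alpha\in[0,1]$. Number the nodes $0,1,2,\dots$, and let the parent of node $i\ge1$ be $\lfloor i/B\rfloor$. Hash each key to $\theta\in[0,1)$, uniformly and pairwise independently. We treat $\theta$ as an exact real number. The key's path is

$$0,\ \lfloor B^{\theta}\rfloor,\ \lfloor B^{1+\theta}\rfloor,\ \lfloor B^{2+\theta}\rfloor,\ \dots$$

It contains node $i\ge1$ with probability $\log_B(1+1/i)$.

At size $m$, the row is in *stage*

$$s=s(m)=\left\lfloor\frac{m-1}{B-\alpha}\right\rfloor,$$

meaning that nodes $0,\dots,s-1$ have been split. One array holds the counters of nodes $o,\dots,\max\{0,Bs-1\}$, where $o=s(k(P))$.

### C. Operations

*1) Update:* Increment the first node on the key's path whose index is at least $s$. For $s\ge1$, this is $\lfloor B^{l+\theta}\rfloor$ with $l=\lceil\log_Bs-\theta\rceil$, so one hash value suffices.

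*2) Query:* Sum the $O(\log m)$ stored counters on the path.

*3) Expand:* If the stage rises, append zeroed children of the newly split node. If $o$ rises, compress the first stored node by adding its value to each of its children and deleting it.

*4) Undo:* If the stage falls to $s-1$, add the children of node $s-1$ to that node and delete them.

Expand and Undo each access $O(B)$ counters.

### D. Analysis

For real $B>1$, write

$$\kappa_B(\alpha)=\frac{(B-1)(B-\alpha)}{B\ln^2B},\qquad\kappa(\alpha)=\inf_{B>1}\kappa_B(\alpha).$$

All proofs appear in the supplementary material following the references.

**Theorem 1.** *An SGS row is a symmetric $\alpha$-reversible linear row with 0/1 matrices. For $x\ne y$ and $m>B+1$,*

$$\Pr[G_m(x,y)=1]\le\frac{\kappa_B(\alpha)}{m-B-1}.$$

*Hence $\mathbb E\,C(M)\le\kappa_B(\alpha)(1+\ln M)+B+1$.*

**Corollary 1.1.** *Take the minimum of $D=\lceil\ln(1/\delta)\rceil$ independent SGS rows, and expand them in turn, one counter every $u$ updates. After any fixed stream of $N$ unit increments, no key is underestimated. For each key, with probability at least $1-\delta$, the error is at most*

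$$eDu\,\big(\kappa_B(\alpha)(1+\ln N)+B+1\big).$$

The next two theorems form our main result.

**Theorem 2.** *Every symmetric $\alpha$-reversible linear row satisfies*

$$C(M)\ge\kappa(\alpha)(\ln M-1)-1.$$

**Theorem 3.** *For every $\alpha\in[0,1]$, every $M$ and every power of two $n>M$, some symmetric $\alpha$-reversible linear row satisfies*

$$C(M)\le\kappa(\alpha)\ln M+O_\alpha(1).$$

The last two theorems concern rows that need not be symmetric.

**Theorem 4.** *Let $T>1$ and $b=2(T-1-\ln T)$ satisfy $\alpha\le4/(4+b)$. Every $\alpha$-reversible linear row satisfies*

$$C(M)\ge\gamma_T\ln M-O_T(1),\qquad\gamma_T=\frac{4T^2}{(2T-1)(4+b)}>1.$$

*Such a $T$ exists for every $\alpha<1$. For $\alpha\le1/2$, one may take $T=e^{3/2}$, which gives $\gamma_T>1.2669$.*

**Theorem 5.** *For every $M$ and every power of two $n>M$, some $0$-reversible linear row satisfies $C(M)\le1.5232\ln M+O(1)$. Hence symmetry cannot be dropped from Theorem 2.*

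The rows in Theorems 3 and 5 have dense, signed updates. They serve to locate the optimum, whereas SGS is the practical design.

## V. Evaluation

Our comparison is analytical. We first compute the actual coefficient of GS, since (1) overstates it.

Consider GS while it splits a layer of $w$ leaves. After $j$ splits, its collision probability is $1/w-j(1-1/B)/w^2$. Summing over $0\le j<w$ gives $(B+1)/(2B)+O(1/w)$. With as much compression as $\alpha$-reversibility permits, GS performs one split per $B-\alpha$ added counters. Rounding and incomplete sets of children contribute $O(1)$ in total, and there are $\log_BM+O(1)$ layers. The coefficient of $\ln M$ is therefore

$$\frac{(B-\alpha)(B+1)}{2B\ln B}.$$

| Coefficient of $\ln M$ | $\alpha=0$ | $\alpha=1/2$ | $\alpha=1$ |
|---|---|---|---|
| GS, best $B$ | 1.8034 ($B=4$) | 1.5171 ($B=3$) | 1.0820 ($B=2$) |
| SGS, best $B$ | 1.5442 ($B=5$) | 1.3659 ($B=4$) | 1.0407 ($B=2$) |
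| Optimum, symmetric linear rows | 1.5441 | 1.3642 | 1 |
| Lower bound, all linear rows | 1.2669 | 1.2669 | 1 (Welch) |

The first line agrees with the synthetic experiments in [1], where $B=4$ was best without compression and $B=2$ was best with it. For the high-probability guarantee, Corollary 1.1 with full undo replaces the coefficient $(B+1)/\ln B>3.6$ in (1) by $4/\ln^25\approx1.5442$.

## VI. Extensions

### A. A Single Expansion

For one expansion of a Count-Min row, GS is already optimal among all linear rows. Suppose that $G_w$ partitions the keys into $w$ equal buckets, and that the row can be undone from size $w+v$ to size $w$. Then

$$c_{w+v}+\frac1n\ge\begin{cases}1/w-v/(4w^2),&v\le2w,\\ 1/v,&v\ge2w.\end{cases}$$

Indeed, the proof of Lemma 1 below, with $k=w$, gives $\operatorname{rank}(G_{w+v}-G_w)\le v$. For $0<\mu\le1/(2w)$, every singular value of $G_w/n-\mu I$ is at least $\mu$. Hence $\|G_{w+v}/n-\mu I\|_F^2\ge(n-v)\mu^2$, that is, $c_{w+v}+1/n\ge2\mu-v\mu^2$. Now take $\mu=\min\{1/(2w),1/v\}$.

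With exactly even splits, GS attains the first bound using $B=2$ when $v$ is even. It attains the second using $B=v/w$ when this is an integer.

### B. Queries That Depend on the Final Size

For full undo, the lower bounds also apply when the query rule is chosen with knowledge of $M$. Let the states at size $m$ form a space $S_m$ of dimension at most $m$, to which an increment of $y$ adds $a_m(y)$. Let Expand and Undo be linear maps $E_m:S_m\to S_{m+1}$ and $U_m:S_{m+1}\to S_m$. The guarantee of [1, Theorem 2] says that $U_mE_m=I$ and $U_ma_{m+1}=a_m$.

Any linear query at size $M$ defines matrices $G_1,\dots,G_M$. The difference $G_{m+1}-G_m$ factors through $a_{m+1}-E_ma_m$, whose values lie in $\ker U_m$. Its rank is thus at most $\dim S_{m+1}-\dim S_m$, which gives (2) below for $\alpha=0$. Theorem 4 therefore applies if these matrices have unit diagonal. Theorem 2 applies if they are also symmetric.

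## VII. Conclusions

Among symmetric linear rows, the cost of exact undo is given precisely by $\kappa(\alpha)$. For full undo, a spiral hash with five children per counter comes within 0.01% of the optimal coefficient. Without symmetry, the coefficient lies between 1.2669 and 1.5232. Its exact value remains open, as does the cost of undo for nonlinear sketches.

## Supplementary Material: Proofs

Matrix norms are Frobenius norms. Put $A_m=G_m/n$. Then $\operatorname{tr}A_m=1$ and $\|A_m\|^2=c_m+1/n$. Since $M\le n$, we have $\sum_m\|A_m\|^2\le C(M)+1$.

### A. Proof of Theorem 1 and Corollary 1.1

*Space.* Stage 0 uses one counter. In later stages, since $k(P)\ge k(m)>\alpha m-1$, the number of stored counters is

$$Bs(m)-s(k(P))<\frac{B(m-1)-(\alpha m-2)}{B-\alpha}+1\le m+1.$$

It is therefore at most $m$.

*Estimates.* Assign each update to its leaf at the size where it is booked, and let $w_i$ be the total assigned to node $i$. The operations preserve the following invariant. Stored counter $i$ equals $w_i$, plus the totals of all its proper ancestors if its parent has been compressed.

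In particular, Undo preserves the invariant because the node that receives its children has index at least $o$. Those children therefore contain no compressed values.

A query thus returns the sum of $w_i$ along the key's path. It follows that $G_m(x,y)=1$ if $x$ and $y$ share a leaf in stage $s(m)$, and $G_m(x,y)=0$ otherwise.

*Collisions.* In stage $s\ge1$, the leaves are $s,\dots,Bs-1$. The inequality $\ln^2z\le(z-1)^2/z$ bounds the collision probability by

$$\sum_{i=s}^{Bs-1}\log_B^2\Big(1+\frac1i\Big)\le\frac1{\ln^2B}\sum_{i=s}^{Bs-1}\frac1{i(i+1)}=\frac{\kappa_B(\alpha)}{(B-\alpha)s}.$$

Since $(B-\alpha)s(m)>m-B-1$, the theorem follows.

For the corollary, each row receives at most $Du$ updates at each size, and receives them only at sizes up to $N$. Its error is nonnegative, with expectation at most $Du(\kappa_B(\alpha)(1+\ln N)+B+1)$. By Markov's inequality and independence, all rows exceed $e$ times this bound with probability at most $e^{-D}\le\delta$. ∎

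### B. The Counter Budget

Let $L_m$ be the span of the columns of $G_1,\dots,G_m$. With $G_0=0$ and $L_0=\{0\}$, define

$$d_m=\dim L_m,\quad \nu_m=d_m-d_{m-1},\quad\Delta_m=G_m-G_{m-1},\quad r_m=\operatorname{rank}\Delta_m.$$

Since $L_m=L_{m-1}+\operatorname{im}\Delta_m$, the number $q_m=r_m-\nu_m$ is nonnegative. Also $q_1=0$.

**Lemma 1.** *Matrices $G_1,\dots,G_M$ with unit diagonal belong to an $\alpha$-reversible linear row if and only if, for every $m\le M$,*

$$d_m+\sum_{\alpha m<j\le m}q_j\le m.\tag{2}$$

*Proof.* With $k=k(m)$, the left side equals $d_k+\sum_{k<j\le m}r_j$.

For necessity, expand directly to size $m$. Put $F_j=f_j+\dots+f_m$ and

$$z=\sum_{j<k}G_jf_j+G_kF_k,\qquad z_j=\Delta_jF_j\quad(k<j\le m).$$

After undoing to size $i\in[k,m]$, the estimates are $z+z_{k+1}+\dots+z_i$. The counters therefore determine $(z,z_{k+1},\dots,z_m)$. The vectors $f_1,\dots,f_{k-1},F_k,\dots,F_m$ can be chosen independently, so this tuple is a linear function of rank $d_k+\sum_{k<j\le m}r_j$. It vanishes on the kernel of the map to the counters, so its rank is at most $m$.

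For sufficiency, take $k=k(P)$. Store $z$ in a basis of $L_k$ and each $z_j$ in a basis of $\operatorname{im}\Delta_j$. Updates act linearly on these vectors. Expand appends a zero vector, and Undo discards the last vector. When $k$ rises, $z_{k+1}$ is added to $z$ and discarded. The space used is $d_m+\sum_{k(P)<j\le m}q_j$, which is at most $m$ by (2). ∎

**Lemma 2.** *Condition (2) implies*

$$\sum_{j=1}^M\frac{\alpha\nu_j+(1-\alpha)r_j}{j}\le1+\ln M.$$

*Proof.* Give inequality (2) the weight $1/m-1/(m+1)$ for $m<M$, and the weight $1/M$ for $m=M$. The weights of all $m\ge i$ sum to $1/i$. The weighted right sides sum to $\sum_{m\le M}1/m\le1+\ln M$.

On the left, $\nu_j$ receives weight $1/j$. The term $q_j$ occurs for all $m\ge j$ except those with $\alpha m\ge j$, whose total weight is at most $\alpha/j$. It therefore receives weight at least $(1-\alpha)/j$. Finally, $\nu_j+(1-\alpha)q_j=\alpha\nu_j+(1-\alpha)r_j$. ∎

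### C. Proof of Theorem 2

Let $\rho=1/\kappa(\alpha)$. Since $\ln^2B\le(B-1)^2/B$, we have $0<\rho\le1$. For $t\ge1$ and $g\in\mathbb R$, define

$$V_t(g)=\sup_{\tau\ge t}\Big\{2g\ln\frac\tau t-g^2(\tau-t)+\frac{\alpha\rho}\tau\Big\}.$$

Informally, this is the remaining value of an eigenvalue $g$ that stays unchanged until the best moment $\tau$ to replace it.

**Lemma 3.** *The function $V_t$ has the following properties.*

1. $V_t(0)=\alpha\rho/t\le V_t(g)\le\rho/t$.
2. *For $t'\ge t$, $\ 2g\ln(t'/t)-g^2(t'-t)\le V_t(g)-V_{t'}(g)$.*
3. *For $h\ge\alpha\rho/t$, the set $\{g:V_t(g)>h\}$ is a bounded open interval or is empty.*

*Proof.* The value at zero is immediate, and the lower bound follows from $\tau=t$. For $\tau=Bt$ with $B>1$, maximizing over $g$ bounds the expression in braces by

$$\frac1t\Big(\frac{\ln^2B}{B-1}+\frac{\alpha\rho}B\Big)\le\frac1t\Big(\frac{\rho(B-\alpha)}B+\frac{\alpha\rho}B\Big)=\frac\rho t.$$

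The inequality here is $\kappa(\alpha)\le\kappa_B(\alpha)$. This proves property 1. Property 2 follows by restricting the supremum to $\tau\ge t'$.

For property 3, the identity $V_t(g)=V_1(tg)/t$ lets us assume $t=1$. Put $\beta=\alpha\rho$ and $z=1+\sqrt{1-\beta}$, so that $\beta=z(2-z)$. The derivative in $\tau$ of the expression in braces is

$$-\frac{(g\tau-z)\,(g\tau-(2-z))}{\tau^2}.$$

If $g\le0$ or $g\ge z$, it is never positive, so $V_1(g)=\beta$. If $0<g<z$, the maximum is at $\tau=1$ or $\tau=z/g$. Thus $V_1(g)=\max\{\beta,\psi(g)\}$, where

$$\psi(g)=2g\ln(z/g)+g^2+2(1-z)g.$$

The derivative $\psi'(g)=2(\ln(z/g)+g-z)$ is convex and vanishes at $z$. Hence the subset of $(0,z]$ on which $\psi'\le0$ is an interval ending at $z$. So $\psi$ is unimodal on $(0,z)$, which proves property 3. ∎

For a symmetric operator $X$, let $\operatorname{tr}V_t(X)$ denote the sum of $V_t$ over its eigenvalues.

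**Lemma 4.** *If $X$ and $X'$ are symmetric operators on the same Euclidean space and $\operatorname{rank}(X'-X)\le r$, then*

$$\operatorname{tr}V_t(X')\le\operatorname{tr}V_t(X)+\frac{(1-\alpha)\rho\,r}t.$$

*Proof.* We use the standard interlacing argument. Suppose that $X'$ has $\ell$ eigenvalues in $(a-w,a+w)$. Their eigenvectors span a space whose nonzero vectors satisfy $|(X'-aI)x|<w|x|$. Its intersection with $\ker(X'-X)$ has dimension at least $\ell-r$, and the same inequality holds there for $X$. By the min–max principle for $(X-aI)^2$, the operator $X$ has at least $\ell-r$ eigenvalues in the interval.

Apply this to the intervals $\{V_t>h\}$, and integrate over $\alpha\rho/t\le h\le\rho/t$. ∎

We now prove the theorem. Put $X_m=\rho A_m$. By symmetry, $X_m$ maps $L_m$ into itself and vanishes on $L_m^\perp$. Define

$$\Phi_m=\operatorname{tr}V_m(X_m|_{L_m}),\qquad\Phi'_m=\operatorname{tr}V_{m+1}(X_m|_{L_m}),\qquad\Phi'_0=0.$$

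Summing property 2 over the eigenvalues of $X_m|_{L_m}$ gives

$$2\rho\ln\frac{m+1}m-\rho^2\|A_m\|^2\le\Phi_m-\Phi'_m.\tag{3}$$

The eigenvalues of $X_{m-1}|_{L_m}$ are those of $X_{m-1}|_{L_{m-1}}$ together with $\nu_m$ zeros. Property 1 and Lemma 4 therefore give

$$\Phi_m\le\Phi'_{m-1}+\rho\,\frac{\alpha\nu_m+(1-\alpha)r_m}m.\tag{4}$$

Sum (3) and (4) over $m\le M$. Using $\Phi'_M\ge0$ and Lemma 2, we obtain

$$2\rho\ln(M+1)-\rho^2(C(M)+1)\le\rho(1+\ln M).$$

Hence $C(M)+1\ge(\ln M-1)/\rho$. ∎

### D. Proof of Theorem 3

Let $H$ be an $n\times n$ Hadamard matrix. Suppose that $Z$ has trace 1 and is the sum of a diagonal matrix and an antisymmetric matrix. Then $G=HZH^{\mathsf T}$ has unit diagonal, and $G/n$ is orthogonally similar to $Z$. By Lemma 1, it suffices to construct matrices $Z_m$ that satisfy (2) and have small $\sum_m\|Z_m\|^2$. In this proof they are diagonal, with entries indexed from 0.

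If $\alpha=1$, let the first $m$ entries of $Z_m$ be $1/m$. Then $d_m=m$ and $\|Z_m\|^2=1/m$, while $\kappa(1)=1$.

Now let $\alpha<1$. As $\kappa_B(\alpha)$ tends to infinity at both ends of $(1,\infty)$, some real $B$ attains $\kappa(\alpha)$. For integers $1\le j\le s$, put

$$h_j(s)=\frac1{jB^l},\qquad\text{where }jB^l\le s<jB^{l+1}.$$

Put $h_j(s)=0$ for $j>s$. Thus entry $j$ *appears* at time $j$ and *drops* at times $jB,jB^2,\dots$.

Fix $l$ with $B^l\le s$. Over the range $s/B^{l+1}<j\le s/B^l$, the sum of $1/j$ is $\ln B+O(B^l/s)$. The sum of $1/j^2$ is $(B-1)B^l/s+O(B^{2l}/s^2)$. With $\sigma=B\ln B/(B-1)$, summing over $l$ gives

$$\sum_jh_j(s)=\sigma+O\Big(\frac{\ln2s}s\Big),\qquad\sum_jh_j(s)^2=\frac Bs+O\Big(\frac{\ln2s}{s^2}\Big).\tag{5}$$

Let $Z(s)$ have entries $h_j(s)/\sigma$ for $j\ge1$, and choose entry 0 so that the trace is 1. This also defines $Z(0)$. By (5), for $s\ge1$,

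$$\|Z(s)\|^2=\frac B{\sigma^2s}+O\Big(\frac{\ln^22s}{s^2}\Big).$$

To make changes of entry 0 rare, we use only square values of $s$. Put $\eta=(B-1)/(B-\alpha)$. Let $s_m$ be the largest perfect square not exceeding $\max\{0,\eta m-K\sqrt m\}$, where $K$ is a large constant, and set $Z_m=Z(s_m)$. The sequence $s_m$ is nondecreasing, and it takes at most $\sqrt m+1$ values up to size $m$.

We check (2). If $s_m=0$, its left side is 1. Otherwise, let $k=k(m)$. We have $d_m\le s_m+1$. Each unit of $q_j$ comes from a drop or from a change of entry 0. The number of drops in $(s_k,s_m]$ is at most $(s_m-s_k)/(B-1)+\log_Bm$. Also $s_k\ge\eta(\alpha m-1)-(K+2)\sqrt m$. The left side of (2) is therefore at most

$$\frac{Bs_m-s_k}{B-1}+O_B(\sqrt m)\le m-K\sqrt m+O_B(\sqrt m).$$

The implied constants do not depend on $K$, so (2) holds for large $K$.

Finally, $s_m=\eta m-O(\sqrt m)$, and hence

$$\|Z_m\|^2=\frac B{\sigma^2\eta m}+O(m^{-3/2})=\frac{\kappa(\alpha)}m+O(m^{-3/2}).$$

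Summing over $m$ completes the proof. ∎

### E. Proof of Theorem 4

We may assume $M\ge T$. Write $A(t)=A_{\lfloor t\rfloor}$, and fix $\lambda>0$ and $\tau\in[1,M/T]$.

For $t\in[\tau,T\tau]$, let $W_t$ be the sum of the row spaces of the $\Delta_j$ with $\tau<j\le t$. Choose an orthonormal basis $v_1,\dots,v_n$ adapted to this increasing chain. Let $t_i$ be the first time at which $v_i\in W_t$, or $T\tau$ if there is none. For $\tau\le t<t_i$, we have $v_i\perp W_t$, and hence $A(t)v_i=A(\tau)v_i$. For each $j<T\tau$, at most $r_j$ indices have $t_i=j$.

Define

$$Q_\tau=\tau^2\|A(\tau)\|^2+\int_\tau^{T\tau}2t\|A(t)\|^2\,dt.$$

Because every $A(t)$ has trace 1, the quantity $Q_\tau-4\lambda T\tau$ is the sum over $i$ of

$$\tau^2|A(\tau)v_i|^2-4\lambda\tau\langle v_i,A(\tau)v_i\rangle+\int_\tau^{T\tau}\Big(2t|A(t)v_i|^2-4\lambda\langle v_i,A(t)v_i\rangle\Big)dt.$$

Split the integral at $t_i$. The first two terms and the part before $t_i$ add up to

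$$t_i^2|A(\tau)v_i|^2-4\lambda t_i\langle v_i,A(\tau)v_i\rangle.$$

Their sum over $i$ is $\|Y\|^2-4\lambda\operatorname{tr}Y$, where $Yv_i=t_iA(\tau)v_i$. Since $\operatorname{rank}Y\le d_{\lfloor\tau\rfloor}$, the Welch bound shows that this sum is at least $-4\lambda^2d_{\lfloor\tau\rfloor}$. After $t_i$, the integrand is at least $-2\lambda^2/t$. Consequently,

$$Q_\tau\ge4\lambda T\tau-\lambda^2\Big(4d_{\lfloor\tau\rfloor}+2\sum_{\tau<j\le T\tau}r_j\ln\frac{T\tau}j\Big).\tag{6}$$

Integrate (6) against $d\tau/\tau^2$ over $[1,M/T]$. On the left, $\|A(t)\|^2$ receives weight at most $1+2t\int_{t/T}^t\tau^{-2}d\tau=2T-1$. Inside the parentheses, $\nu_j$ receives weight at most $4/j$, and $r_j$ receives weight at most

$$2\int_{j/T}^j\ln\frac{T\tau}j\,\frac{d\tau}{\tau^2}=\frac bj.$$

Since $\nu_j\le r_j$ and $\alpha\le4/(4+b)$, we have

$$4\nu_j+br_j\le(4+b)\big(\alpha\nu_j+(1-\alpha)r_j\big).$$

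Lemma 2 now yields

$$(2T-1)(C(M)+1)\ge4\lambda T\ln(M/T)-\lambda^2(4+b)(1+\ln M).$$

Taking $\lambda=2T/(4+b)$ gives the stated bound.

To see that $\gamma_T>1$, note that

$$4T^2-(2T-1)(4+b)=2\big((2T-1)\ln T-(T-1)\big)>0,$$

because $T\ln T>T-1$. As $T\to1$, we have $b\to0$, so every $\alpha<1$ is covered. For $T=e^{3/2}$, we have $b=2T-5<4$ and $\gamma_T=(2T/(2T-1))^2>1.2669$. ∎

### F. Proof of Theorem 5

Start from the unnormalized entries $h_j(s)$ of part D, with $B=5$ and $\alpha=0$. List the drop times, with multiplicity, as $t_1\le t_2\le\cdots$. There are $\sum_{l\ge1}\lfloor s/5^l\rfloor$ drops up to time $s$. Hence $4i<t_i\le5i$ and $t_i=4i+O(\ln2i)$.

The $i$th drop takes some entry $a$ from $5/t_i$ to $1/t_i$. Pair it with the appearance of entry $5i$. For $t_i\le s<5i$, replace the block on the coordinates $a$ and $5i$ by

$$\begin{pmatrix}3/t_i&y_i\\-y_i&1/(10i)\end{pmatrix},\qquad y_i=\frac1{\sqrt{5i\,t_i}}.$$

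When this interval is nonempty, the changes at times $t_i$ and $5i$ become

$$\begin{pmatrix}-2/t_i&\pm y_i\\ \mp y_i&1/(10i)\end{pmatrix}.$$

Both have determinant zero. Blocks that are active together use disjoint coordinates, because entry $a$ next drops at time $5t_i>5i$, and entry $5i$ first drops at time $25i$. The modified matrix is therefore still reached by at most $5s/4$ changes of rank one.

An active block adds $0.6/i+O(i^{-2}\ln2i)$ to the trace. It adds

$$\frac8{t_i^2}+\frac1{100i^2}+2y_i^2=\frac{0.61}{i^2}+O\Big(\frac{\ln2i}{i^3}\Big)$$

to the squared norm. At time $s$, the active indices are those with $s/5<i\le s/4-O(\ln2s)$. Thus (5) holds for the trace and squared norm of the modified matrix, with main terms

$$\sigma'=\tfrac54\ln5+0.6\ln\tfrac54\qquad\text{and}\qquad\frac{5.61}s.$$

Divide by $\sigma'$, adjust entry 0 so that the trace is 1, and use the times $s_m$ of part D with $\eta=4/5$. All indices used are at most $5s_m/4\le m<n$.

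For $\alpha=0$, condition (2) reads $r_1+\dots+r_m\le m$. The left side is 1 if $s_m=0$. Otherwise it is at most $5s_m/4+\sqrt m+1$, which is at most $m$ for large $K$.

The off-diagonal part is antisymmetric, so the Hadamard construction and Lemma 1 give a $0$-reversible linear row. It satisfies

$$\|Z_m\|^2=\frac{(5/4)\cdot5.61}{\sigma'^2\,m}+O(m^{-3/2}).$$

The coefficient of $1/m$ is $1.52314\ldots$, which is less than $1.5232$ and hence less than $\kappa(0)=1.54413\ldots$. ∎
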